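# Excess Turnover of Mean-CVaR Portfolios Built from Conditional Diffusion Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional diffusion model becomes a trading rule when $M$ return scenarios are generated from the current factors and passed to a mean-CVaR linear program. We study the turnover of this rule when the same random seeds are reused at every date, so that there is no resampling noise. The portfolio converges as $M\to\infty$, but its turnover rate generally converges to a larger value than that of the limiting portfolio. We compute this value exactly for a general smooth sampler under long-only constraints. For elliptical shocks and signal changes that are isotropic in risk units, the ratio is about $\sqrt{2k/\pi}$, where $k$ is the number of stocks held. The limit can be positive even if the generated distribution is correct and constant in time. In the additive factor model with rebalancing interval $\delta\to0$, the whole excess remains when $M\delta\to0$, and none remains when $M\delta\to\infty$. A small proportional cost term in the objective removes the excess, provided its coefficient is much larger than $M^{-1/2}$.

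## 1 Introduction

Conditional diffusion models, built on the denoising scheme of Ho et al. (2020), draw samples from a distribution that depends on an observed context. This makes them natural scenario generators for decisions under uncertainty. Gao, He, He and Zha (2025) use one for daily portfolio selection. Their model maps the current factor matrix to $M$ scenarios of the next day's stock returns, which are passed to a mean-variance or mean-CVaR optimizer. They bound the suboptimality of the decision at one date by the Wasserstein error of the generated distribution.

An investor also pays for the difference between consecutive decisions. When their optimizer ignores costs, fees take 5.8, 3.7 and 2.2 basis points a day from the mean-variance portfolio at $M=500$, $1000$ and $2000$. They take 11.4, 9.2 and 7.6 basis points from the mean-CVaR portfolio (compare their Tables 1 and 2, and Tables 4 and 5). The authors attribute the dependence on $M$ to sampling noise.

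There is a simple way to attack such noise. A diffusion sampler is a deterministic function of the factors and a Gaussian seed, so one can draw $M$ seeds once and reuse them every day. The scenarios then move smoothly, and only when the factors move. This leads to our question: *with fixed seeds and many scenarios, does the portfolio trade only as much as the change in the return distribution requires?*

The answer is yes for mean-variance and no for mean-CVaR. The solution of the linear program follows the ideal path along a staircase. More scenarios make the steps smaller without aligning them with the path, and fees are charged on the length of the staircase.

Our contributions are the following.

- We find the exact limit of the expected turnover rate for a general smooth sampler, which need not be well trained (Theorem 1). For elliptical shocks it has a closed form, and the inflation factor for isotropic signal changes is about $3.5$ with 20 stocks held and $8.6$ with 118 (Corollary 1). The limit is not determined by the generated distributions, so a Wasserstein guarantee cannot control it.

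- We determine how many scenarios are needed to remove the excess at a positive rebalancing interval $\delta$. In the additive factor model the threshold is $M\asymp1/\delta$, with no logarithmic gap (Theorem 2).

- We examine two remedies. No choice of finitely many scenarios removes the excess in the Euclidean turnover rate (Proposition 1). A vanishingly small proportional cost in the objective does restore the correct traded volume (Theorem 3). This supports the empirical finding of Gao et al. that optimizing net of costs makes performance insensitive to $M$.

All limits hold the number of stocks fixed. They identify a source of turnover and are not a calibration to the experiments above.

### 1.1 Related Work

Classical theory for sample average approximation describes the solution at a fixed value of the problem data (Shapiro et al., 2009). Lim et al. (2011) document the fragility of sample CVaR portfolios, and Nakagawa et al. (2020) control their turnover with an $\ell_1$ penalty. We study the length of the solution path, which even uniform convergence of solutions does not determine.

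Reusing seeds is the method of common random numbers (Glasserman and Yao, 1992). The closest financial application we know is Cotton (2026). There the weights are simulated winning frequencies, and the sampling part of turnover vanishes as the number of simulations grows. He also notes that rotating a factor basis against fixed seeds creates turnover. His weights are sample averages, whereas ours solve a linear program, and this changes the limit.

For random parametric linear programs, Borgwardt (1987) estimates the number of simplex pivots and Portnoy (1991) bounds the number of regression quantile breakpoints. Turnover depends on the lengths and directions of the pivots. In our problem the constraints also move.

The closest mathematical precedent is Ambrosio et al. (2024, Remarks 20 and 22). They observe that a piecewise linear function has a rank-one Hessian measure, so the total variation of its gradient cannot in general approximate that of a smooth function. Proposition 1 applies their observation. It does not give the distribution of pivot directions, which is needed for $\ell_1$ turnover, nor the effects of moving scenarios, discrete dates or costs.

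Our proofs borrow several other ideas. Summing over optimal bases goes back to Koenker and Bassett (1978), and our change of variables is of Blaschke–Petkantschin type (Schneider and Weil, 2008). The Hessian of CVaR appears in Bertsimas et al. (2004). One identity below is the unbiasedness of least squares under volume sampling (Dereziński et al., 2022). We use the convexity argument of Pollard (1991), and an energy balance modeled on those for rate-independent systems (Mielke et al., 2008).

Section 2 defines the problem. Section 3 gives the limiting turnover and the sample size threshold. Section 4 treats the two remedies, and Section 5 concludes. The proofs are in the Appendix.

## 2 Problem Formulation

There are $D\ge2$ stocks, and portfolios lie in $\Delta=\{\omega\in\mathbb R^D:\omega\ge0,\ \mathbf 1^\top\omega=1\}$. A sampler maps factors $x$ and a seed $\xi$ to a return vector $G(x,\xi)$. Along a factor path $x(s)$, $s\in[0,1]$, one seed produces the loss path $Y(s)=-G(x(s),\xi)$. Reusing $M$ independent seeds gives independent copies $Y_1(\cdot),\dots,Y_M(\cdot)$ of this path. We allow a shift $\mu\in\mathbb R^D$ of expected returns, so the return scenarios are $\mu-Y_j(s)$.

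The investor maximizes the mean return minus $\frac\Gamma2\mathrm{CVaR}_\beta$ of the loss, where $\Gamma>0$ and $\beta\in(0,1)$. Put $q=1-\beta$ and $\kappa=\Gamma/(2+\Gamma)$. Dividing by $1+\Gamma/2$ and using the formula of Rockafellar and Uryasev (2000), we obtain the problem

$$\max_{\omega\in\Delta}\ \mu^\top\omega-\rho^s(\omega),\qquad \rho^s(\omega)=\min_{\alpha\in\mathbb R}F^s(\omega,\alpha),\tag{1}$$

where

$$F^s(\omega,\alpha)=(1-\kappa)\,\mathbb E[\omega^\top Y(s)]+\kappa\alpha+\frac\kappa q\,\mathbb E\big[(\omega^\top Y(s)-\alpha)^+\big].$$

Let $\omega_*(\mu,s)$ be a solution. Replacing expectations by averages over the $M$ scenarios defines $F_M^s$, $\rho_M^s$ and $\omega_M(\mu,s)$. This sample problem is the linear program of Gao et al. (2025). We omit $s$ when $s=0$.

Let $\mu$ have a density $p$ and be independent of the seeds. We write $|\cdot|$ for the Euclidean norm and measure trades in an arbitrary norm $\|\cdot\|$. Proportional fees correspond to $\|\cdot\|_1$. For given seeds, define

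$$T_M(\delta)=\frac1\delta\int\|\omega_M(\mu,\delta)-\omega_M(\mu,0)\|\,p(\mu)\,d\mu,\qquad T_M=\lim_{\delta\downarrow0}T_M(\delta).$$

We call $T_M$ the *turnover rate*. The population rate $T_*$ is defined in the same way from $\omega_*$. These quantities count changes in target weights and leave out the passive drift of weights caused by prices.

**Example 1 (Additive factor model).** Gao et al. model returns as $R_{t+1}=f(X_t)+u_{t+1}$. Suppose each scenario is the current signal plus a fixed draw of the shock. Take $\mu=f(X_t)$ and let the signal move with velocity $v$. Then $Y(s)=Y-sv$, where $Y$ is minus the shock, and $\omega_M(\mu,s)=\omega_M(\mu+sv)$.

**Example 2 (Trained diffusion sampler).** Let $G$ be the output $R^{(0)}$ of the recursion

$$R^{(n-1)}=\zeta_n^{-1/2}\Big(R^{(n)}-\frac{\eta_n}{\sqrt{1-\bar\zeta_n}}\,\hat\epsilon(R^{(n)},n;x)\Big)+\sigma_n\xi_n,\qquad n=N,\dots,1.$$

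Here $N\ge2$, $\zeta_n=1-\eta_n\in(0,1)$, $\bar\zeta_n=\prod_{i\le n}\zeta_i$ and $\sigma_n^2=\eta_n(1-\bar\zeta_{n-1})/(1-\bar\zeta_n)$. The seed consists of the independent standard Gaussian vectors $R^{(N)},\xi_N,\dots,\xi_2$. In this example $\mu$ is a perturbation of the mean forecast, held fixed over time. Its density may be supported in an arbitrarily small ball around zero.

## 3 Turnover Analysis

### 3.1 Setup and preliminary results

**Assumption 1.** There is a constant $C$ such that the following hold.

1. For some random vector $\dot Y$, we have $|\dot Y|\le C(1+|Y|)$ and $|Y(s)-Y-s\dot Y|\le Cs^2(1+|Y|)$.
2. The vector $Y$ has a positive continuous density $\varphi(y)\le C(1+|y|)^{-D-3}$. The conditional law of $\dot Y$ given $Y=y$ is weakly continuous in $y$.
3. The density $p$ is continuously differentiable, and $p(\mu)+|\nabla p(\mu)|\le C(1+|\mu|)^{-D-1}$.

In Example 1, parts 1 and 2 hold for nondegenerate Gaussian shocks, their finite mixtures, and Student-$t$ shocks with at least three degrees of freedom. In Example 2, they hold under two conditions on the network. First, $\hat\epsilon(r,n;x(s))$ has bounded continuous first and second derivatives in $(r,s)$. Second, its Lipschitz constant in $r$ at $n=1$ is less than $\eta_1^{-1/2}$, which equals $100$ for the usual schedule. This is checked in Appendix A.1.

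Fix $\omega\in\Delta$ with support $I$, and put $k=|I|$ and $d=k-1$. The self-financing trades among the stocks held form the $d$-dimensional space

$$L_I=\{z:\mathbf 1^\top z=0,\ z_i=0\text{ for }i\notin I\}.$$

Let $P_I$ be the orthogonal projection onto $L_I$. Let $h_\omega$ be the density of $\omega^\top Y$, let $\alpha(\omega)$ be its $\beta$-quantile, and put $h=h_\omega(\alpha(\omega))$. Under the conditional law given $\omega^\top Y=\alpha(\omega)$, define

$$A=P_IY,\qquad b=\omega^\top\dot Y,\qquad K=\operatorname{Cov}(A),\qquad H=\frac q{\kappa h}K^{-1}.$$

Inverses and determinants are taken on $L_I$, and $H$ is zero on $L_I^\perp$. Under the unconditional law, define

$$v=-(1-\kappa)\,\mathbb E\dot Y-\kappa\,\mathbb E[\dot Y\mid\omega^\top Y>\alpha(\omega)].$$

This agrees with the velocity $v$ of Example 1. We regard all these objects as functions of $\mu$ by evaluating them at $\omega=\omega_*(\mu)$. We call $\mu$ *regular* if every stock that is not held has a strictly positive Lagrange multiplier in (1).

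**Lemma 1.** Under Assumption 1, the map $\mu\mapsto\omega_*(\mu)$ is Lipschitz. The regular points form an open set of full measure, on which this map is continuously differentiable with Jacobian $H$. At each regular point,

$$\partial_s\omega_*(\mu,0)=Hv-K^{-1}\operatorname{Cov}(A,b).$$

Moreover, $T_*=\int\|\partial_s\omega_*(\mu,0)\|\,p(\mu)\,d\mu$.

### 3.2 Limiting turnover of the mean-CVaR portfolio

The limit is expressed through two random vectors in $L_I$. Let $(A_j,b_j)$, $j\le d+1$, be independent copies of $(A,b)$. Define $W,S\in L_I$ by

$$W^\top z=\det(A_2-A_1,\dots,A_d-A_1,z)\quad(z\in L_I),\qquad S^\top(A_j-A_1)=b_1-b_j\quad(2\le j\le d+1).\tag{2}$$

Then set

$$Z=\Big(\frac q{\kappa h\,d!\det K}\Big)^{1/2}W,\qquad U=\frac{\det(A_2-A_1,\dots,A_{d+1}-A_1)^2}{(d+1)!\,\det K}\,S.$$

When $d=0$, both vectors are zero.

**Theorem 1 (Limiting Turnover Rate).** Under Assumption 1, $T_M$ exists almost surely, and

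$$\lim_{M\to\infty}\mathbb E\,T_M=T_\infty:=\int\Big(\mathbb E\|ZZ^\top v\|+\mathbb E\|U\|\Big)\,p(\mu)\,d\mu,\tag{3}$$

whereas

$$T_*=\int\big\|\mathbb E[ZZ^\top v]+\mathbb E[U]\big\|\,p(\mu)\,d\mu.\tag{4}$$

Hence $T_\infty\ge T_*$. The inequality is strict if $p$ gives positive mass to the set where $k\ge3$ and $Hv\ne0$.

The two formulas differ only in the position of the norm. The sample portfolio sits at a vertex where $k$ scenarios tie at the value-at-risk, and it moves in two ways.

- It jumps to a neighboring vertex along an edge on which $k-1$ scenarios stay tied. This produces the term in $Z$.
- Between jumps, the vertex slides because the tied scenarios move. This produces the term in $U$, which is zero in Example 1.

The population portfolio makes the net trade, while the sample portfolio pays for each component.

The mean-variance portfolio has no such excess. Its solution is locally Lipschitz in the mean and covariance, uniformly in $\mu$. It is smooth in them under strict complementarity, which holds for almost every $\mu$. The sample moments and their time derivatives converge almost surely, so dominated convergence gives the population turnover rate.

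**Corollary 1 (Elliptical Shocks).** In Example 1, suppose Assumption 1 holds and $Y$ is elliptical. Then $Z$ may be replaced in (3) by a $\mathcal N(0,H)$ vector, with the following consequences.

(a) Suppose $Hv\ne0$, and put $r_i=(Hv)_i/\sqrt{H_{ii}\,v^\top Hv}$ for $i\in I$. For the $\ell_1$ norm, the integrands in (3) and (4) are respectively

$$\frac2\pi\sqrt{v^\top Hv}\,\sum_{i\in I}\sqrt{H_{ii}}\Big(\sqrt{1-r_i^2}+r_i\arcsin r_i\Big)\qquad\text{and}\qquad\sqrt{v^\top Hv}\,\sum_{i\in I}\sqrt{H_{ii}}\,|r_i|.$$

(b) Fix $\mu$ with $k\ge2$. Average both integrands over a velocity $v$ for which $H^{1/2}v$ is standard Gaussian on $L_I$. In every norm, the ratio of the averages is

$$c_k=\sqrt{2/\pi}\;\mathbb E\sqrt{\chi_k^2}\ \sim\ \sqrt{2k/\pi}.$$

Thus $c_2=1$, $c_3=4/\pi$, $c_{20}\approx3.5$ and $c_{118}\approx8.6$. For instance, take centered equicorrelated shocks and a standard Gaussian $v$. As $p$ concentrates at zero, the ratio $\mathbb E_vT_\infty/\mathbb E_vT_*$ tends to $c_D$, whatever the values of $\beta$ and $\Gamma$.

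Theorem 1 also shows that the generated distributions do not determine turnover. Let $D\ge3$ and $Y(s)=e^{s\Omega}\xi$, where $\xi$ is standard Gaussian and $\Omega$ is skew-symmetric with $\Omega\mathbf 1\ne0$. The generated law never changes, so $T_*=0$. At $\mu=0$ the optimal weights are equal, and $v$ is a nonzero multiple of $\Omega\mathbf 1\in\mathbf 1^\perp$. By continuity, $T_\infty>0$ whenever $p(0)>0$. The sampler $Y(s)=\xi$ has the same distributions and never trades.

### 3.3 The sample size threshold

The rate $T_M$ takes $\delta\to0$ before $M\to\infty$, while an investor rebalances at a positive interval. The next result says which of $T_\infty$ and $T_*$ applies.

**Theorem 2 (Sample Size Threshold).** In Example 1, suppose Assumption 1 holds. Let $M\to\infty$ and $\delta=\delta_M\to0$. Then

$$\mathbb E\,T_M(\delta)\longrightarrow\begin{cases}T_\infty&\text{if }M\delta\to0,\\ T_*&\text{if }M\delta\to\infty.\end{cases}$$

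Turnover therefore has a plateau. Over the range $1\ll M\ll1/\delta$, additional scenarios improve the portfolio but leave its expected fees unchanged to first order. The more slowly the signal moves, the longer the plateau lasts.

## 4 Scenario Design and Transaction Costs

Throughout this section we work in Example 1 under Assumption 1.

### 4.1 Other choices of scenarios

One might replace independent seeds by quasi-Monte Carlo points, importance weights or moment-matched scenarios. Each of these gives a piecewise linear convex risk function, and this alone fixes one measure of turnover.

**Proposition 1.** Let $\tilde\rho$ be piecewise linear and convex on $\Delta$. Let $\tilde\omega(\mu)$ maximize $\mu^\top\omega-\tilde\rho(\omega)$, and let $\tilde T$ be its turnover rate. Take $v\sim\mathcal N(0,\Lambda)$ with $\Lambda$ positive definite, and use the norm $\|z\|=(z^\top\Lambda z)^{1/2}$. Then

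$$\mathbb E_v\tilde T=-\sqrt{2/\pi}\int\tilde\omega(\mu)^\top\Lambda\nabla p(\mu)\,d\mu.\tag{5}$$

Along any sequence with $\tilde\rho\to\rho$ uniformly, $\mathbb E_v\tilde T$ tends to $\sqrt{2/\pi}\int\operatorname{tr}(\Lambda H)\,p\,d\mu$. This exceeds $\mathbb E_vT_*$ if $p$ gives positive mass to $\{k\ge3\}$.

For $\Lambda$ the identity and $\mu\sim\mathcal N(\bar\mu,\sigma^2\mathrm{Id})$, the right side of (5) is $\sqrt{2/\pi}\,\sigma^{-2}\,\mathbb E[(\mu-\bar\mu)^\top\tilde\omega(\mu)]$. The last expectation is the gain from timing the signal. In this setting every scenario linear program has the same ratio of Euclidean turnover to timing gain, for any number of scenarios and stocks.

### 4.2 Transaction costs in the objective

Let the signal follow a Lipschitz path $\mu(s)$, $s\in[0,1]$, and put $\mu_i=\mu(i\delta)$, where $1/\delta$ is an integer. Starting from $w_0=\omega_M(\mu_0)$, choose

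$$w_i\in\arg\max_{\omega\in\Delta}\big\{\mu_i^\top\omega-\rho_M(\omega)-\tau\|\omega-w_{i-1}\|_1\big\}.\tag{6}$$

Since purchases equal sales, the cost term of Gao et al. has this form with $\tau=0.001$.

**Theorem 3 (Small Costs Remove the Excess).** Suppose $\mu(s)$ is regular for almost every $s$. Let $M\to\infty$, $\tau\to0$, $\tau\sqrt M\to\infty$ and $\delta/\tau\to0$. Then, in probability,

$$\max_i|w_i-\omega_*(\mu_i)|\to0\qquad\text{and}\qquad\sum_{i=1}^{1/\delta}\|w_i-w_{i-1}\|_1\to\int_0^1\Big\|\frac d{ds}\omega_*(\mu(s))\Big\|_1ds.$$

The regularity condition holds almost surely for a random Lipschitz path whose value at each time has a density. The theorem includes the regime $M\delta\to0$, where the unpenalized program pays the full excess. The penalized portfolio tracks the same target and trades only the population amount.

## 5 Conclusions

Reusing seeds removes resampling noise from a diffusion-based strategy, but the mean-CVaR linear program creates turnover of its own. We computed this turnover exactly. In the additive model we also found the sample size at which it disappears, and showed that a small cost term removes it.

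Three questions remain open. The first is the crossover when $M\delta$ tends to a positive constant. The second is the regime where $D$ is comparable to the number $M(1-\beta)$ of tail scenarios. The third is the smallest $\ell_1$ turnover that scenario design can achieve.

## A Appendix

Constants $C$ and $c$ may change from line to line and do not depend on $M$, $s$ or $\delta$. We write $\theta=(\omega,\alpha)$ and $a=(Y,-1)$, so that $\theta^\top a=\omega^\top Y-\alpha$. Let $\Delta_I^\circ$ be the set of portfolios with support exactly $I$. The normal cone of $\Delta$ at such a portfolio is

$$N_I=\Big\{t_0\mathbf 1-\sum_{i\notin I}t_ie_i:\ t_0\in\mathbb R,\ t_i\ge0\Big\},$$

and it spans $L_I^\perp$. We use two elementary facts.

**(S)** Let $\omega\in\Delta_I^\circ$ and let $\gamma$ lie in the relative interior of $N_I$. If $w\in\Delta$ is close to $\omega$ and has a normal vector close to $\gamma$, then $w\in\Delta_I^\circ$. Indeed, its support contains $I$, and a normal vector attains its largest coordinate at every index of the support.

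**(C)** Suppose finite convex functions converge to a finite convex function on a dense set. Then the convergence is locally uniform, and subgradients at converging points converge to the gradient of the limit wherever that gradient exists (Rockafellar, 1970, Theorems 10.8 and 24.5). Minimizers over a closed convex set converge if the limit has a unique minimizer there. By passing to subsequences, the same statements hold in probability.

### A.1 Proofs of Results in Section 3.1

When $\mathbf 1^\top\omega=1$, every $y\in\mathbb R^D$ can be written as

$$y=\bar y+(\alpha+u-\omega^\top\bar y)\mathbf 1,\qquad\bar y\in\mathbf 1^\perp,\quad u=\omega^\top y-\alpha.$$

In these coordinates $dy=\sqrt D\,d\bar y\,du$ and $|y|\ge|\bar y|$. Evaluating at $u=0$, define

$$\pi_\theta(\psi)=\sqrt D\int_{\mathbf 1^\perp}\mathbb E[\psi(Y,\dot Y)\mid Y=y]\,\varphi(y)\,d\bar y=h_\omega(\alpha)\,\mathbb E[\psi\mid\omega^\top Y=\alpha].$$

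Assumption 1 gives $\sup_\theta\pi_\theta((1+|Y|)^3)<\infty$. By dominated convergence, $\pi_\theta(\psi)$ is continuous in $\theta$ for continuous $\psi$ of at most cubic growth. Since $P_Iy=P_I\bar y$, the vector $A$ has a positive density on $L_I$.

**Lemma 2.** Let $\varepsilon\downarrow0$ and $\theta_\varepsilon\to\theta$. Let $\chi$ be an affine function of $(Y,\dot Y)$, and let the random variables $\chi_\varepsilon$ satisfy $|\chi_\varepsilon-\chi|\le o(1)(1+|Y|)$. Put

$$\iota_\varepsilon=1\{\theta_\varepsilon^\top a+\varepsilon\chi_\varepsilon>0\}-1\{\theta_\varepsilon^\top a>0\}.$$

For continuous $\psi$ of at most quadratic growth, $\varepsilon^{-1}\mathbb E[\psi\,\iota_\varepsilon^\pm]\to\pi_\theta(\psi\chi^\pm)$. The same holds with $\ge$ in the first indicator.

*Proof.* We may assume $\psi\ge0$. First replace $\chi_\varepsilon$ by $\tilde\chi=\chi\pm\eta(1+|Y|)$ with $\eta>0$, and substitute $u=\varepsilon t$. Then

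$$\iota_\varepsilon^+=1\{-\tilde\chi<t\le0\},\qquad\iota_\varepsilon^-=1\{0<t\le-\tilde\chi\}.$$

For small $\varepsilon$, either event forces $|t|\le C(1+|\bar y|)$. Also $\psi\varphi\le C(1+|\bar y|)^{-D-1}$. Together these give an integrable bound on $\mathbf 1^\perp\times\mathbb R$. For each $\bar y$, weak continuity gives convergence of the integrand for all but countably many $t$. The limit is therefore $\pi_\theta(\psi\tilde\chi^\pm)$. Finally, sandwich $\chi_\varepsilon$ between the two choices of $\tilde\chi$ and let $\eta\downarrow0$. ∎

*Proof of Lemma 1.* A subgradient of $F^s$ at $\theta$ has the form

$$\big((1-\kappa)\mathbb EY(s),\kappa\big)+\frac\kappa q\mathbb E[\lambda\,a(s)],\qquad 1\{\theta^\top a(s)>0\}\le\lambda\le1\{\theta^\top a(s)\ge0\}.$$

Let $\theta_\varepsilon\to\theta$, let $z_\varepsilon\to z$ in $\mathbf 1^\perp\times\mathbb R$, and let $\sigma\in\{0,1\}$. By Lemma 2, every subgradient of $F^{\sigma\varepsilon}$ at $\theta_\varepsilon+\varepsilon z_\varepsilon$ equals

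$$\nabla F(\theta_\varepsilon)+\varepsilon\Big[\frac\kappa q\,\pi_\theta\big(a\,(z^\top a+\sigma\,\omega^\top\dot Y)\big)-\sigma\,(v_\theta,0)\Big]+o(\varepsilon).\tag{7}$$

Here $v_\theta=-(1-\kappa)\mathbb E\dot Y-\frac\kappa q\mathbb E[\dot Y1\{\theta^\top a>0\}]$, which equals $v$ when $\alpha=\alpha(\omega)$.

Taking $\sigma=0$ shows that $\nabla F$ has the continuous derivative $\frac\kappa q\pi_\theta(aa^\top)$ along $\mathbf 1^\perp\times\mathbb R$. This form is positive definite there, because $\bar y$ has a density. Eliminating $\alpha$ shows that the Hessian of $\rho$ on $L_I$ is $\kappa hK/q$. In particular $\rho$ is strongly convex on $\Delta$, so $\omega_*$ is Lipschitz.

The map $(\omega,\gamma)\mapsto\mu=\nabla\rho(\omega)+\gamma$ is a bijection from $\Delta_I^\circ\times N_I$ onto $\{\mu:\omega_*(\mu)\in\Delta_I^\circ\}$, with

$$d\mu=(\kappa h/q)^d\det K\;d\omega\,d\gamma.\tag{8}$$

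Regular points are those with $\gamma$ in the relative interior of $N_I$. The inverse function theorem now gives the claims about regular points and the Jacobian $H$.

Let $\theta_s$ minimize $F^s(\theta)-\mu^\top\omega$ on $\Delta\times\mathbb R$. Its last coordinate is a quantile of a portfolio loss, so all $\theta_s$ lie in one compact convex set. On this set, (7) and compactness show that subgradients of $F^s$ are within $Cs$ of $\nabla F$. Strong convexity then gives $|\theta_s-\theta_0|\le Cs$, uniformly in $\mu$.

At a regular point, (S) shows that the support is constant for small $s$. By (7), any limit point $(\dot\omega,\dot\alpha)$ of $(\theta_s-\theta_0)/s$ satisfies

$$\mathbb E[A^\top\dot\omega-\dot\alpha+b]=0,\qquad\frac{\kappa h}q\,\mathbb E\big[A\,(A^\top\dot\omega-\dot\alpha+b)\big]=P_Iv.$$

The solution is $\dot\omega=Hv-K^{-1}\operatorname{Cov}(A,b)$. Dominated convergence gives the formula for $T_*$. ∎

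*Verification of Assumption 1 in Example 2.* Differentiating the recursion twice in $s$ gives bounds that are uniform over seeds. This proves part 1.

Write $R^{(1)}=R'+\sigma_2\xi_2$. The pair $(R',\partial_sR')$ is independent of $\xi_2$, and $R'$ has all moments. Hence $R^{(1)}$ has a positive continuous density that decays faster than any power. The conditional law of $\partial_sR'$ given $R^{(1)}=r$ is obtained by Gaussian reweighting, so it is continuous in $r$.

The last step is $r\mapsto\zeta_1^{-1/2}(r-\sqrt{\eta_1}\,\hat\epsilon(r,1;x))$, which is a bi-Lipschitz $C^1$ diffeomorphism. Moreover, $\dot Y$ is a continuous function of $(R^{(1)},\partial_sR')$. Part 2 follows. ∎

### A.2 Turnover for Fixed Scenarios

**Lemma 3.** Consider finitely many functions $\ell_i(\mu,s)=\mu^\top w_i(s)-c_i(s)$, where $w_i$ and $c_i$ are differentiable at $s=0$. Suppose the points $w_i=w_i(0)$ are distinct and each cell $\mathcal C_i=\{\mu:\ell_i(\mu,0)=\max_j\ell_j(\mu,0)\}$ has nonempty interior. The rule that holds the $w_i(s)$ with largest $\ell_i(\mu,s)$ has turnover rate

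$$\sum_i\|\dot w_i\|\int_{\mathcal C_i}p\,d\mu+\sum_{i<j}\frac{\|w_i-w_j\|}{|w_i-w_j|}\int_{\mathcal C_i\cap\mathcal C_j}|\partial_s(\ell_i-\ell_j)|\,p\,d\mathcal H^{D-1}.$$

Here $\mathcal H^j$ denotes $j$-dimensional Hausdorff measure.

*Proof.* The points $\mu$ with the same maximizing index at times $0$ and $\delta$ give the first sum, by dominated convergence.

For a switch between $i$ and $j$, write $\mu=\mu'+\delta t\nu$. Here $\mu'$ lies on the hyperplane $\{\ell_i(\cdot,0)=\ell_j(\cdot,0)\}$ and $\nu$ is its unit normal. For small $\delta$, a switch requires $|t|\le C(1+|\mu'|)$. The decay of $p$ then gives an integrable bound in $(\mu',t)$.

If $\mu'\notin\mathcal C_i\cap\mathcal C_j$, this switch does not occur for small $\delta$. At almost every $\mu'\in\mathcal C_i\cap\mathcal C_j$, no third index ties. Otherwise three of the affine functions would agree on the hyperplane, and the cell of the middle one would have empty interior. At such a $\mu'$, the switching values of $t$ converge to an interval of length $|\partial_s(\ell_i-\ell_j)|/|w_i-w_j|$, and the trade size converges to $\|w_i-w_j\|$. ∎

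We now apply Lemma 3 to the scenario problem. Put $m=Mq$ and

$$g(\lambda)=\sum_{j=1}^M\Big(\frac{1-\kappa}M+\frac{\kappa\lambda_j}m\Big)Y_j.$$

Define $\dot g(\lambda)$ in the same way from the $\dot Y_j$. By linear programming duality, $\rho_M(\omega)$ is the maximum of $\omega^\top g(\lambda)$ over $\lambda\in[0,1]^M$ with $\sum_j\lambda_j=m$.

Let $J(\omega)$ be the set of scenarios whose loss equals the $\lceil m\rceil$-th largest loss, and let $n$ be the number of strictly larger losses. A maximizing $\lambda$ equals $1$ above this level and $0$ below it. On $J(\omega)$ it is any vector in the unit cube with sum $m-n$. Thus $\omega\in\Delta_I^\circ$ is optimal exactly when $\mu$ lies in

$$\mathcal C(\omega)=\{g(\lambda)+\gamma:\ \lambda\text{ maximizing at }\omega,\ \gamma\in N_I\}.$$

Because $Y$ has a density, the following holds almost surely for every $I$. Any $|I|$ of the projections $A_j=P_IY_j$ are affinely independent, and no point of the affine hull of $\Delta_I^\circ$ has $|I|+1$ equal losses. Consequently $\dim\mathcal C(\omega)=D-d+|J(\omega)|-1$, except when $m-n=|J(\omega)|$, in which case the dimension is $D-d$.

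Call $\omega$ a *vertex* if $\dim\mathcal C(\omega)=D$. The optimal value is the maximum of $\mu^\top w-\rho_M(w)$ over vertices $w$. A vertex is determined by $d+1$ tied scenarios. All other relevant inequalities are strict, so the same tie systems define the vertices for small $s$. Differentiating the ties gives $\dot w=S$, computed by (2) from the tied scenarios.

Let $\mu=g(\lambda)+\gamma\in\mathcal C(w)$. For small $s$, this $\lambda$ remains maximizing at $w(s)$. Since $\gamma^\top\dot w=0$, we have at $s=0$

$$\partial_s\big[\mu^\top w(s)-\rho_M^s(w(s))\big]=-w^\top\dot g(\lambda).\tag{9}$$

If the cells of two vertices share a facet, that facet equals $\mathcal C(\omega)$ for every $\omega$ on the open segment between them. Conversely, every $\omega$ with $\dim\mathcal C(\omega)=D-1$ lies on such a segment, since a generic point of $\mathcal C(\omega)$ belongs to exactly two cells. On these segments $|J(\omega)|=d$, apart from finitely many points when $d=1$. The segment has direction $\nu=W/|W|$, computed by (2) from the tied scenarios.

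A representation $\mu=g(\lambda)+\gamma$ at an interior point of a segment is also valid at both endpoints. By (9), the factor $|\partial_s(\ell_i-\ell_j)|$ in Lemma 3 is therefore the length of the segment times $|\nu^\top\dot g|$.

For $r\in\{d,d+1\}$ with $r\ge1$, define

$$\mathcal I_{I,r}[\Phi]=\int_{\{\omega\in\Delta_I^\circ:\,|J(\omega)|=r\}}\ \int_{\mathcal C(\omega)}\Phi\,p(\mu)\,d\mathcal H^{D-d+r-1}(\mu)\,d\mathcal H^{d+1-r}(\omega).$$

The function $\Phi\ge0$ may depend on $\omega$, $\mu$ and the unordered scenarios. We have shown that, almost surely,

$$T_M=\sum_{|I|\ge2}\Big(\mathcal I_{I,d+1}\big[\|S\|\big]+\mathcal I_{I,d}\big[\|\nu\|\,|\nu^\top\dot g|\big]\Big).\tag{10}$$

### A.3 Proofs of Theorem 1 and Corollary 1

For $\omega\in\Delta_I^\circ$ and large $M$, define a law $\mathbb P_M^\omega$ in three steps.

1. Draw $\lambda_2,\dots,\lambda_r$ independently and uniformly from $[0,1]$. Determine an integer $n$ and $\lambda_1\in(0,1]$ by $n+\sum_{j\le r}\lambda_j=m$.
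2. Draw $\alpha$ as the $(n+1)$-th largest of $M-r+1$ independent copies of $\omega^\top Y$.
3. Given these, draw the scenarios independently. Condition the first $r$ on $\omega^\top Y=\alpha$. Condition the next $n$ on $\omega^\top Y>\alpha$ and give them $\lambda_j=1$. Condition the rest on $\omega^\top Y<\alpha$ and give them $\lambda_j=0$.

Let $\mathrm{vol}_r$ be the volume of the parallelepiped spanned by $A_2-A_1,\dots,A_r-A_1$, with $\mathrm{vol}_1=1$. In particular $\mathrm{vol}_d=|W|$. The proof of Theorem 1 rests on the next lemma, which we prove at the end of this subsection.

**Lemma 4.** Put $\Pi_M=\binom Mr(\kappa/m)^{r-1}/(M-r+1)$, so that $\Pi_M\to(\kappa/q)^{r-1}/r!$.

(a) With $\Phi$ evaluated at $\mu=g+\gamma$,

$$\mathbb E\,\mathcal I_{I,r}[\Phi]=\Pi_M\int_{\Delta_I^\circ}\mathbb E_M^\omega[X]\,d\omega,\qquad X=h_\omega(\alpha)^{r-1}\,\mathrm{vol}_r^2\int_{N_I}\Phi\,p(g+\gamma)\,d\gamma.$$

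(b) Under $\mathbb P_M^\omega$, we have $\alpha\to\alpha(\omega)$, $g\to\nabla\rho(\omega)$, $\dot g\to-v$ and $F_M\to F$ pointwise, all in probability. The tied scenarios converge in law to independent draws given $\omega^\top Y=\alpha(\omega)$.

(c) Suppose $\mathrm{vol}_r^2\,\Phi\le C(1+|\dot g|)\prod_{j\le r}(1+|Y_j|)^2$. Then $\mathbb E_M^\omega X$ is bounded uniformly in $M$ and $\omega$. For each $\omega$, the variables $X$ are uniformly integrable in $M$.

*Proof of Theorem 1.* For the two terms of (10), the product $\mathrm{vol}_r^2\Phi$ equals $\|\mathrm{vol}_{d+1}^2S\|$ and $\|W\|\,|W^\top\dot g|$ respectively. By Cramer's rule, each coordinate of $\mathrm{vol}_{d+1}^2S$ is a product of two determinants, each affine in every scenario. The vector $W$ is also affine in every scenario. Both products are therefore continuous and satisfy the bound in Lemma 4(c).

The function $g\mapsto\int_{N_I}p(g+\gamma)\,d\gamma$ is bounded and continuous. By Lemma 4, the contribution of $I$ to $\mathbb ET_M$ converges to

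$$\int_{\Delta_I^\circ}\int_{N_I}\bigg(\frac{(\kappa h/q)^d}{(d+1)!}\,\mathbb E\|\mathrm{vol}_{d+1}^2S\|+\frac{(\kappa h/q)^{d-1}}{d!}\,\mathbb E\|WW^\top v\|\bigg)p(\nabla\rho(\omega)+\gamma)\,d\gamma\,d\omega.$$

The change of variables (8) gives (3).

For independent copies $(x_j,x_j')$ of a pair of square-integrable vectors in $\mathbb R^r$, expanding the determinants gives

$$\mathbb E\big[\det(x_1,\dots,x_r)\det(x_1',\dots,x_r')\big]=r!\,\det\mathbb E[x\,x'^\top].$$

Fix a unit vector $z\in L_I$. Apply this identity with $x=x'=(1,A')$, where $A'$ is the projection of $A$ onto $L_I\cap z^\perp$. The result is $\mathbb E(W^\top z)^2=d!\det K\cdot z^\top K^{-1}z$, so $\mathbb E[ZZ^\top]=H$.

Next take $x=(1,A)$, and let $x'$ be $x$ with one coordinate of $A$ replaced by $-b$. Cramer's rule gives $\mathbb EU=-K^{-1}\operatorname{Cov}(A,b)$. Lemma 1 now yields (4).

Finally, let $d\ge2$ and $Hv\ne0$, and suppose $\mathbb E\|ZZ^\top v\|=\|Hv\|$. Choose a linear functional $\ell$ of dual norm one with $\ell(Hv)=\|Hv\|$. Then $\ell(ZZ^\top v)=\|ZZ^\top v\|$ almost surely. Since $A$ has a positive density, the direction of $\pm Z$ has full support. Hence $\ell(z)=\|z\|$ on the closed half-space $\{z\in L_I:z^\top v\ge0\}$. This half-space contains a pair $z,-z\ne0$, which is a contradiction. So the integrand in (3) is strictly larger than that in (4). ∎

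*Proof of Corollary 1.* Here $b$ is constant, so $U=0$. Conditioning on a hyperplane and projecting both preserve ellipticity. Thus $K^{-1/2}(A-\mathbb EA)$ is spherically symmetric. Let $W_0$ be computed by (2) from these standardized vectors. Then $W=(\det K)^{1/2}K^{-1/2}W_0$, and $W_0$ with a random sign is spherically symmetric.

Up to sign, $H^{-1/2}Z$ is therefore spherical with identity second moment. An even function that is homogeneous of degree two has the same expectation under all such laws. So we may take $Z$ Gaussian.

Part (a) follows from $\mathbb E|\xi\xi'|=\frac2\pi(\sqrt{1-r^2}+r\arcsin r)$ for standard Gaussians with correlation $r$.

For (b), let $\xi$ be standard Gaussian on $L_I$. The two averages are $\sqrt{2/\pi}\,\mathbb E[\|H^{1/2}\xi\|\,|\xi|]$ and $\mathbb E\|H^{1/2}\xi\|$. The length and direction of $\xi$ are independent, so the ratio is $\sqrt{2/\pi}\,d/\mathbb E|\xi|$. The identity $\mathbb E\sqrt{\chi_d^2}\cdot\mathbb E\sqrt{\chi_{d+1}^2}=d$ gives $c_k$. ∎

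*Proof of Lemma 4.* (a) By exchangeability, take $J=\{1,\dots,r\}$ and multiply by $\binom Mr$. Let $\mathcal L$ be the part of $\Delta_I^\circ$ where these $r$ losses agree. We claim that for $\psi\ge0$ depending on $\omega$ and these scenarios,

$$\mathbb E\int_{\mathcal L}\psi\,d\mathcal H^{d+1-r}=\int_{\Delta_I^\circ}\int_{\mathbb R}\pi_{\omega,\alpha}^{\otimes r}(\mathrm{vol}_r\,\psi)\,d\alpha\,d\omega.\tag{11}$$

For $r=1$ this is the definition of $\pi$. For $r\ge2$, the map $\omega\mapsto(\omega^\top(Y_j-Y_1))_{j=2}^r$ has coarea factor $\mathrm{vol}_r$. The coarea formula gives the analogue of (11) at almost every level $(t_2,\dots,t_r)$ of this map, with $\pi_{\omega,\alpha+t_j}$ as the $j$-th factor. If $\psi$ is continuous with compact support in $\{\omega\in\Delta_I^\circ,\ \mathrm{vol}_r>0\}$, both sides are continuous in the level. They therefore agree at level zero. Such functions determine both measures, since neither charges $\{\mathrm{vol}_r=0\}$. This proves (11).

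Parametrize $\mathcal C(\omega)$ by $(\lambda_2,\dots,\lambda_r,\gamma)$. The Jacobian is $(\kappa/m)^{r-1}\mathrm{vol}_r$. As $n$ varies, the admissible sets of $(\lambda_2,\dots,\lambda_r)$ partition the unit cube up to null sets.

Put $Q=\mathbb P(\omega^\top Y>\alpha)$. Exactly $n$ of the other losses exceed $\alpha$ with probability

$$B_n(Q)=\binom{M-r}nQ^n(1-Q)^{M-r-n}.$$

The order statistic in step 2 has density $(M-r+1)B_n(Q)h_\omega(\alpha)$. Each $\pi_{\omega,\alpha}$ has total mass $h_\omega(\alpha)$. Collecting these factors gives (a).

(b) Since $|n-m|\le r$, the order statistic converges to $\alpha(\omega)$. Continuity of $\pi_\theta$ gives the claim about the tied scenarios. For $\alpha$ near $\alpha(\omega)$, the other scenarios are conditionally independent with bounded second moments. Chebyshev's inequality gives the remaining limits.

(c) Choose $\bar\alpha$ so that $|Q-q|\ge c>0$ for all $\omega\in\Delta$ and $|\alpha|>\bar\alpha$.

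On $\{|\alpha|\le\bar\alpha\}$, both $h_\omega(\alpha)$ and $Q(1-Q)$ are bounded below. The tied scenarios then have bounded third moments, and the others have bounded second moments. Split $\dot g$ into its tied and untied parts. By conditional independence, the bound on $X$ with only the untied part is bounded in $L^{3/2}$. The tied part contributes $O(1/M)$ in $L^1$.

For every $\alpha$, the third moment bound on $\pi_\theta$ gives

$$\mathbb E_M^\omega[X\mid\alpha,n]\le\frac C{h_\omega(\alpha)\,Q(1-Q)}.$$

For $|\alpha|>\bar\alpha$, factor $Q^2(1-Q)^2$ out of $B_n(Q)$ and apply Hoeffding's inequality to the remaining $M-r-4$ trials. This gives $B_n(Q)\le CQ^2(1-Q)^2e^{-cM}$. The region $\{|\alpha|>\bar\alpha\}$ therefore contributes at most

$$CMe^{-cM}\int Q(1-Q)\,d\alpha\le CMe^{-cM}\,\mathbb E|Y|.$$

So $X$ is dominated by a term bounded in $L^{3/2}$ plus a term tending to zero in $L^1$, uniformly in $\omega$. ∎

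### A.4 Proof of Theorem 2

We begin with an observation used in both regimes. Fix $\omega\in\Delta_I^\circ$ and $\gamma$ in the relative interior of $N_I$. Under $\mathbb P_M^\omega$, the point $\mu=g+\gamma$ converges to the regular point $\nabla\rho(\omega)+\gamma$. By Lemma 4(b), (C) and (S), with probability tending to one, all optimal portfolios at $\mu+tv$ with $|t|\le\delta$ have support $I$. On this event they also solve the problem over the affine hull of $\Delta_I^\circ$. We may therefore work with that unconstrained problem.

**Step 1: an upper bound for every $\delta\to0$.** For almost every $\mu$, the trade $\omega_M(\mu+\delta v)-\omega_M(\mu)$ is the sum of the jumps at the facets crossed by $[\mu,\mu+\delta v]$. A facet point $\mu'$ is crossed from the starting points $\mu'-t\delta v$, $t\in[0,1]$, and this parametrization has Jacobian $\delta|\nu^\top v|$. The triangle inequality gives

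$$T_M(\delta)\le\sum_{|I|\ge2}\mathcal I_{I,d}\big[\|\nu\|\,|\nu^\top v|\big],\tag{12}$$

where $p$ is replaced on the right by $p_\delta(\mu)=\int_0^1p(\mu-t\delta v)\,dt$.

The functions $p_\delta$ converge uniformly to $p$ and obey a common decay bound. By the proof of Theorem 1, the expectation of the right side tends to $T_\infty$. This step is also valid when $\|\cdot\|$ is a seminorm.

**Step 2: the regime $M\delta\to0$.** Call a facet point $\mu$ *clean* if the optimal portfolios at $\mu+tv$, $0<|t|\le\delta$, all lie on one line. Every jump has positive inner product with $v$. So if a segment $[\mu',\mu'+\delta v]$ crosses a clean point, its jumps all point the same way, and their norms add without cancellation.

Restricting the right side of (12) to clean points thus gives a lower bound for $T_M(\delta)$. By Lemma 4, it suffices to show that, for fixed $\omega$ and $\gamma$,

$$\mathbb P_M^\omega\big(g+\gamma\text{ is not clean},\ \nu^\top v\ne0\big)\to0.$$

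For $d=1$ this follows from the opening observation, since the face is a segment. Let $d\ge2$.

Move from $\omega$ in direction $\nu$. The $d$ tied scenarios stay tied. Let $j$ be the first other scenario whose loss meets theirs, and let $w_+$ be the point where this happens. We claim that the matrix

$$(A_2-A_1,\dots,A_d-A_1,\ A_j-A_1)\tag{13}$$

has an inverse that is bounded in probability.

Condition on $n$, $\alpha$ and the tied scenarios. By Skorokhod's representation, we may treat $\alpha$ and the tied scenarios as convergent sequences, with limiting $W\ne0$. Put $\chi_j=\nu^\top(Y_j-Y_1)$, and let $\chi$ be the limit of the affine function $y\mapsto\nu^\top(y-Y_1)$. Write $\pi=\pi_{\omega,\alpha(\omega)}$.

Fix $B>0$ and apply Lemma 2 with $\varepsilon=B/M$. Note that $n/Q\sim M$ and $(M-d-n)/(1-Q)\sim M$. Hence the expected number of scenarios that meet the tie within distance $B/M$, weighted by a bounded continuous $\psi$, tends to $B\,\pi(\psi|\chi|)$. This has two consequences.

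- By independence, the probability that there is no such scenario is at most $\exp(-B\pi(|\chi|))+o(1)$. This is small for large $B$.
- For fixed $B$, the probability that one of them has $|\chi_j|<\eta$ or $|Y_j|>1/\eta$ has a limit superior that tends to zero as $\eta\downarrow0$.

The determinant of (13) is $|W|\chi_j$, so the claim follows.

Suppose $|t|\le\delta$ and $t\,\nu^\top v>0$. Solve for changes $\lambda_i'$ in the weights, $i\in\{1,\dots,d,j\}$, from

$$\sum_i\lambda_i'=0,\qquad\frac\kappa m\sum_i\lambda_i'A_i=t\,P_Iv.$$

By the claim, $\lambda'=O_{\mathbb P}(M\delta)\to0$, uniformly in $t$. Each of $\lambda_1,\dots,\lambda_d$ is uniform on $[0,1]$, so these weights stay in $(0,1)$ with probability tending to one.

Taking the inner product with $\nu$ gives $\frac\kappa m\lambda_j'\chi_j=t\,\nu^\top v>0$. If scenario $j$ met the tie from below, then $\lambda_j=0$ and $\chi_j>0$. If it met the tie from above, then $\lambda_j=1$ and $\chi_j<0$. In both cases its weight moves into $(0,1)$.

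Thus $P_I(\mu+tv)$ is interior to the projected subdifferential at $w_+$, and $w_+$ is the unique optimum. The same argument in direction $-\nu$ gives a single optimum $w_-$ when $t\,\nu^\top v<0$. The point is therefore clean with probability tending to one, and $\mathbb ET_M(\delta)\to T_\infty$.

**Step 3: the regime $M\delta\to\infty$.** Put

$$\Xi^v(\mu)=\frac{\omega_M(\mu+\delta v)-\omega_M(\mu)}\delta.$$

We first show that $\Xi^v-Hv\to0$ in probability, jointly over the seeds and $\mu\sim p$. The sum $\sum_I\mathcal I_{I,d+1}$ is integration against $p$ over all $\mu$. By Lemma 4 and continuity of $H$ at regular points, it suffices to work under $\mathbb P_M^\omega$ with $r=d+1$ and $\mu=g+\gamma$. The case $d=0$ follows from the opening observation.

For $z=(z_\omega,z_\alpha)\in L_I\times\mathbb R$, put $\chi_j=z^\top a_j$ and $\theta=(\omega,\alpha)$. Then

$$\frac{F_M(\theta+\delta z)-F_M(\theta)-\delta\mu^\top z_\omega}{\delta^2}=\frac\kappa{m\delta^2}\sum_{j=1}^M\Big[(\theta^\top a_j+\delta\chi_j)^+-(\theta^\top a_j)^+-\delta\lambda_j\chi_j\Big].\tag{14}$$

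The tied scenarios contribute $O_{\mathbb P}(1/(M\delta))$. Every other bracket equals

$$\delta\chi_j\int_0^1\big(1\{\theta^\top a_j+t\delta\chi_j>0\}-1\{\theta^\top a_j>0\}\big)\,dt.$$

Condition on $n$ and $\alpha$. By Lemma 2, the total mean of these terms in (14) tends to $\frac\kappa{2q}\pi((z^\top a)^2)$. The same lemma with $\psi=(z^\top a)^2$ bounds the second moment of each bracket by $C\delta^3$. Their total variance in (14) is therefore $O(1/(M\delta))$.

So the convex function (14) converges in probability to $\frac\kappa{2q}\pi((z^\top a)^2)$. Subtract $v^\top z_\omega$ and apply (C). Minimizing the limit over $z_\alpha$ leaves $\frac{\kappa h}{2q}z_\omega^\top Kz_\omega-v^\top z_\omega$, whose minimizer is $Hv$. This proves convergence in probability, for every fixed velocity.

It remains to prove uniform integrability. The map $\omega_M$ is a subgradient of the convex value function, so $u^\top\Xi^u\ge0$ for each fixed $u$. This variable converges in probability to $u^\top Hu$. Step 1, with velocity $u$ and seminorm $|u^\top\cdot|$, gives

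$$\limsup_M\ \mathbb E\int u^\top\Xi^u\,p\,d\mu\le\int\mathbb E(Z^\top u)^2\,p\,d\mu=\int u^\top Hu\,p\,d\mu.$$

By the lemmas of Fatou and Scheffé, $u^\top\Xi^u$ converges in $L^1$.

Now add the subgradient inequalities around the three points $\mu$, $\mu+\delta v$ and $\mu+\delta(v+e)$. The result is

$$e^\top\Xi^v\le(v+e)^\top\Xi^{v+e}.$$

Taking $e=\pm e_i$ shows that $\Xi^v$ is uniformly integrable. Hence $\Xi^v\to Hv$ in $L^1$, and $\mathbb ET_M(\delta)\to T_*$. ∎

### A.5 Proofs of Results in Section 4

*Proof of Proposition 1.* Apply Lemma 3 with constant vertices $w_i$ and $\ell_i=(\mu+sv)^\top w_i-\tilde\rho(w_i)$. Since $\mathbb E|v^\top z|=\sqrt{2/\pi}\,\|z\|$,

$$\mathbb E_v\tilde T=\sqrt{\frac2\pi}\,\sum_{i<j}\frac{(w_j-w_i)^\top\Lambda(w_j-w_i)}{|w_j-w_i|}\int_{\mathcal C_i\cap\mathcal C_j}p\,d\mathcal H^{D-1}.$$

The outward normal of $\mathcal C_i$ on its facet with $\mathcal C_j$ is $(w_j-w_i)/|w_j-w_i|$. Applying the divergence theorem to $p\,\Lambda w_i$ on each cell and summing gives (5).

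If $\tilde\rho\to\rho$ uniformly, then $\tilde\omega\to\omega_*$ pointwise. Dominated convergence and integration by parts give the stated limit.

Let $l_1,\dots,l_d$ be the positive eigenvalues of $\Lambda^{1/2}H\Lambda^{1/2}$. For independent standard Gaussians $\xi_i$,

$$\mathbb E_v\|Hv\|=\mathbb E\Big(\sum_il_i^2\xi_i^2\Big)^{1/2}\le\sum_il_i\,\mathbb E|\xi_i|=\sqrt{2/\pi}\,\operatorname{tr}(\Lambda H).$$

The inequality is strict when $d\ge2$. ∎

*Proof of Theorem 3.* Let

$$\varepsilon_M=\sup\{\|g-\nabla\rho(\omega)\|_\infty:\ \omega\in\Delta,\ g\in\partial\rho_M(\omega)\}.$$

We first check that $\varepsilon_M=O_{\mathbb P}(M^{-1/2})$. As $\theta$ varies, each coordinate of $a\,1\{\theta^\top a>0\}$ ranges over a VC-subgraph class with a square-integrable envelope. Sample means over such a class are uniformly within $O_{\mathbb P}(M^{-1/2})$ of their expectations (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). At most $D$ scenarios are tied, and $\max_j|Y_j|=o_{\mathbb P}(\sqrt M)$. Therefore, with $\hat\alpha$ the sample value-at-risk,

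$$(g,0)=\nabla F(\omega,\hat\alpha)+O_{\mathbb P}(M^{-1/2})$$

uniformly in $\omega$ and $g$. Since $h_\omega(\alpha)$ is bounded below on compact sets, the last coordinate gives $\hat\alpha-\alpha(\omega)=O_{\mathbb P}(M^{-1/2})$ uniformly. The bound on $\varepsilon_M$ follows because $\nabla F$ is locally Lipschitz.

Passing to subsequences, we may assume $\varepsilon_M/\tau\to0$ almost surely. The optimality condition for (6) says that $\mu_i-g_i-\tau z_i$ is normal to $\Delta$ at $w_i$, where

$$g_i\in\partial\rho_M(w_i),\qquad\|z_i\|_\infty\le1,\qquad z_i^\top(w_i-w_{i-1})=\|w_i-w_{i-1}\|_1.$$

Thus $w_i$ is the exact population optimum for a signal within $\tau+\varepsilon_M$ of $\mu_i$ in the maximum norm. The same is true for $i=0$. Put $w(s)=w_{\lfloor s/\delta\rfloor}$. Then

$$w(s)=\omega_*\big(\mu(s)-y(s)\big),\qquad\|y(s)\|_\infty\le\tau+\varepsilon_M+C\delta=\tau(1+o(1)).\tag{15}$$

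Since $\omega_*$ is Lipschitz, this proves the first assertion. Total variation is lower semicontinuous under uniform convergence, which gives the lower bound in the second assertion.

For the upper bound, let $V$ be the population value function, so that $\nabla V=\omega_*$. Define the regret

$$\mathcal R(\mu,w)=V(\mu)-\mu^\top w+\rho(w)\ge0.$$

Testing the optimality condition against $w_{i-1}$ and using convexity of $\rho$ gives

$$(\tau-\varepsilon_M)\|w_i-w_{i-1}\|_1\le\big(\mu_i-\nabla\rho(w_i)\big)^\top(w_i-w_{i-1})\le\mathcal R(\mu_i,w_{i-1})-\mathcal R(\mu_i,w_i).$$

Sum over $i$ and drop the final nonnegative regret. This yields

$$(\tau-\varepsilon_M)\sum_i\|w_i-w_{i-1}\|_1\le\mathcal R(\mu_0,w_0)+\int_0^1\dot\mu(s)^\top\big(\omega_*(\mu(s))-w(s)\big)\,ds.$$

Since $\nabla V$ is Lipschitz, (15) shows that the first term is $O(\tau^2)$ and that the integrand is $O(\tau)$ uniformly. When $\mu(s)$ is regular and $\dot\mu(s)$ exists, the integrand equals

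$$y(s)^\top H\dot\mu(s)+o(\tau)\le\tau\,\|H\dot\mu(s)\|_1+o(\tau).$$

Divide by $\tau$ and apply the reverse Fatou lemma to obtain

$$\limsup\sum_i\|w_i-w_{i-1}\|_1\le\int_0^1\|H\dot\mu(s)\|_1\,ds.$$

By Lemma 1, $H\dot\mu(s)=\frac d{ds}\omega_*(\mu(s))$ for almost every $s$, so this matches the lower bound. ∎
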